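\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rs}[1]{\langle #1\rangle}

\title{Exact play against a random opponent in the mis\`ere tree search game is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mis\`ere tree search game, two players alternately query vertices of a tree, each trying not to hit a hidden poisoned vertex. Andrews found the best strategy against a uniformly random opponent on paths and stars, and asked about other trees. We prove three limits on how far these exact solutions can be extended. First, finding an optimal guess against the random opponent is \#P-hard under Turing reductions, even on trees of diameter at most seven. Second, it is undecidable whether a given guess is optimal throughout a family of trees of diameter five in which only the numbers of leaves vary, as affine functions of ten parameters. Against a perfect opponent, the same question is decidable. Third, already on caterpillars with three spine vertices, no finite automaton reading the numbers of leaves recognises the optimal guesses against the random opponent. All three results concern exact optimality.
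\end{abstract}

\section{Overview and main results}

\subsection{Introduction and definitions}

The game $MS(T)$ is played on a tree $T$ with one hidden poisoned vertex, chosen uniformly at random. The players guess vertices in turn, and whoever guesses the poisoned vertex loses. Any other guess is deleted, and play moves to the component holding the poison. Boppana and Lewis \cite{BL} studied the version in which the finder wins, and proposed this variant.

We follow the notation of Andrews \cite{And}. The random player $R$ guesses uniformly among the vertices of the current tree. The exploitative player $X$ knows this and maximises their winning probability, which is $P(T)$ if $X$ starts and $Q(T)$ if $R$ starts. Unless we say otherwise, an \emph{optimal guess} is a first guess of $X$ that attains $P(T)$.

Andrews showed that on a path the neighbour of an end is always an optimal guess, and that on a star the centre is. The same paper solves both families for two perfect players. It then asks about other trees, and suggests that on spiders and caterpillars the game might be treated like multi-pile Nim. We show that there are strong obstacles to such a programme when the opponent is random.

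A \emph{piled tree} is obtained from a tree, its \emph{skeleton}, by attaching a possibly empty pile of new leaves to each vertex. The vertices of the skeleton are \emph{hubs}, and in a piled tree the word \emph{leaf} refers to the other vertices. The \emph{size} $s_h$ of a hub $h$ is one more than the number of its leaves. We write $m$ for the number of hubs and $n=\sum_h s_h$ for the number of vertices. Stars have one hub, and caterpillars have a path as skeleton.

A \emph{linear family} has a fixed skeleton, and its sizes are affine functions of non-negative integer parameters. These functions have non-negative integer coefficients and positive integer constant terms. The stars form a linear family with one parameter.

Fink \cite{Fink} and Larsson and W\"astlund \cite{LW} showed that heap games can simulate general computation. They design the rules of the game for this purpose, whereas our rules are fixed. The complexity of play against chance goes back to Papadimitriou \cite{Pap}. We know of no earlier hardness result for tree search against a random player. Two of our tools are borrowed. Wojtczak \cite{Woj} used reciprocals of primes to encode hard subset sum problems in unary, and the use of interpolation in counting reductions is due to Valiant \cite{Val2}.

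\subsection{Main results}

Our first result rules out an efficient optimal strategy for general trees, unless every problem in \#P can be solved in polynomial time. The input tree is given explicitly.

\begin{theorem}\label{hard}
On trees of diameter at most seven, each of the following is \#P-hard under polynomial-time Turing reductions: finding an optimal guess against $R$, computing $P(T)$, and computing $Q(T)$.
\end{theorem}

This is proven in section 4. The results of \cite{And} say that one guess is optimal throughout an infinite family. In general, statements of this form cannot be checked by any algorithm.

\begin{theorem}\label{undec}
Let $\mathcal A$ be a recursively enumerable set of non-negative integers. There is a linear family $T(a,t_0,\dots,t_9)$ of trees of diameter five, with hubs $u$ and $v$, such that against $R$:
\begin{enumerate}
\item if $a\notin\mathcal A$, then $u$ is the only optimal guess for all $t_0,\dots,t_9$;
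\item if $a\in\mathcal A$, then $v$ is the only optimal guess for some $t_0,\dots,t_9$.
\end{enumerate}
Hence, for one fixed skeleton and hub $u$, it is undecidable whether $u$ is optimal throughout a given linear family with ten parameters.
\end{theorem}

Multiplication already appears on very short caterpillars.

\begin{theorem}\label{cat}
Consider the caterpillar with three hubs of sizes $a,b,c$, in this order. If $540\le a<c<b$, then the middle hub is optimal against $R$ if and only if
\[
a(a+b)\ge(3a-1)c.
\]
In no base does a finite automaton, reading the digits of $a,b,c$ in parallel, recognise the set of all triples for which the middle hub is optimal.
\end{theorem}

In particular, no finite rule built from Nim-sums, linear inequalities and congruences to fixed moduli describes this set, since such rules are recognisable in base two. Theorems \ref{undec} and \ref{cat} are proven in section 5. For comparison, we first show by an elementary argument that these two phenomena do not occur against a perfect opponent.

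\begin{theorem}\label{perfect}
Suppose that both players are optimal, and fix a skeleton and a hub. The sizes for which this hub is a best first guess are described by a computable Boolean combination of linear inequalities and parity conditions. It is decidable whether the hub is a best first guess throughout a given linear family.
\end{theorem}

\section{Two optimal players on a piled tree}

\begin{proof}[Proof of Theorem \ref{perfect}]
Write the first player's winning probability on a tree $T$ as $(n-1+g(T))/2n$. Conditioning on the component that holds the poison gives
\[
g(T)=\max_{w\in T}\Big(\deg w-\sum_{C}g(C)\Big),
\]
where $C$ ranges over the components of $T\setminus w$. Call the bracket the value of $w$. By induction, every value has the parity of $n-1$.

We show by induction that $g(T)\ge0$, and that $|g(T)-g(T\setminus\ell)|\le1$ whenever $\ell$ has degree one. A single vertex has $g=0$. The value of any $w\ne\ell$ changes by at most one when $\ell$ is deleted. This is immediate if $w$ is adjacent to $\ell$, and otherwise it follows from the inductive hypothesis for the component containing $\ell$. The value of $\ell$ itself is $1-g(T\setminus\ell)\le1+g(T\setminus\ell)$. This proves the second claim, and also gives $g(T)\ge|g(T\setminus\ell)-1|\ge0$.

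A leaf therefore has value at most $1$. By parity, its value is at most $(n-1)\bmod2$, which in turn is at most $g(T)$. So, for a piled tree,
\[
g(T)=\max\Big\{(n-1)\bmod 2,\ \max_{h\text{ a hub}}\Big(\deg h-\sum_Cg(C)\Big)\Big\}.
\]
Each $C$ here is an isolated leaf or has fewer hubs. Thus $g(T)$ and the values of the hubs are obtained from the sizes by a fixed sequence of additions, subtractions, maxima and reductions modulo $2$. This gives the description. The last statement follows from the decidability of Presburger arithmetic, the first-order theory of the natural numbers with addition (see \cite{BHMV}).
\end{proof}

\section{Random player versus exploitative player on a piled tree}

When the piles are large, $X$ loses for about two positions of the poison per hub, and the best guess is decided by a small correction. Put $L(T)=n(1-P(T))$ and $K(T)=n(1-Q(T))$, and define
\[
x(T)=2m-1-L(T),\qquad y(T)=2m-K(T),\qquad \Delta(T)=y(T)-x(T).
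\]
Let $T^{+h}$ and $T^{-h}$ be $T$ with one leaf added to, or removed from, the hub $h$. For a vertex $w$, let $\C(T,w)$ be the set of components of $T\setminus w$ that contain a hub. The \emph{score} of a hub $h$ is $\sum_{C\in\C(T,h)}y(C)$, and the score of a leaf at $h$ is $y(T^{-h})-2$.

\subsection{Results}

\begin{proposition}\label{rec}
The optimal guesses are the vertices of largest score, and this score is $x(T)$. Also
\begin{equation}\label{yrec}
ny(T)=4m-2+\sum_{w\in T}\ \sum_{C\in\C(T,w)}x(C).
\end{equation}
Both $x$ and $y$ are non-negative. A star of size $p$ has $x=0$ and $y=2/p$.
\end{proposition}

\begin{proposition}\label{small}
If all sizes are at least $s\ge8m$, then $x(T),y(T)\le8m^2/s$. If all sizes are at least $10m^2$, then no leaf is an optimal guess.
\end{proposition}

Call $T$ \emph{thick} if all its sizes are at least $20m^3$.

\begin{proposition}\label{delta}
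Let $T$ be thick, with smallest size $s$. Then $y(T^{+h})\le y(T)$ for every hub $h$, and
\begin{equation}\label{dbound}
|n\Delta(T)-(4m-2)|\le 8m^3/s.
\end{equation}
In particular, $1/n\le\Delta(T)\le4m/n$.
\end{proposition}

A non-empty set $H$ of hubs of a thick tree is \emph{dominant} if each of its hubs has size at least $4m^2\sigma$, where $\sigma$ is the total size of the hubs outside $H$. It is \emph{strictly dominant} if these inequalities, and those defining thickness, are all strict.

\begin{proposition}\label{dom}
If $H$ is dominant, then every optimal guess lies in $H$.
\end{proposition}

A \emph{branch} is a piled tree $B$ with a hub chosen as its root. We attach it to another hub by an edge from its root. Its \emph{weight} is
\begin{equation}\label{phi}
\phi(B)=x(B)-(|B|+1)y(B)+\sum_{w\in B}\ \sum_{C\in\C(B,w)}\xi(C),
\end{equation}
where $\xi(C)=y(C)$ if $C$ contains the root, and $\xi(C)=x(C)$ otherwise. By Proposition \ref{rec}, a star of size $p\ge2$ has weight $-2(p+1)/p+2=-2/p$.

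\begin{proposition}\label{two}
\begin{enumerate}
\item[(a)] If $\{u\}$ is strictly dominant and $B_1,\dots,B_k$ are the branches at $u$, then
\[
x(T)=\sum_iy(B_i),\qquad n\Delta(T)=4m-2+\sum_i\phi(B_i).
\]
\item[(b)] Let $u,v$ be adjacent hubs with $\{u,v\}$ strictly dominant, and let $T_u,T_v$ be the two sides of the edge $uv$. Then $u$ has score $x(T_u)+x(T_v)+\Delta(T_v)$, and $v$ has score $x(T_u)+x(T_v)+\Delta(T_u)$.
\end{enumerate}
\end{proposition}

This lets an optimal guess compare weights exactly. Take two non-empty collections of branches with the same total number of hubs, and attach them to adjacent new hubs $u$ and $v$ respectively. Let the collections have $\sigma_u$ and $\sigma_v$ vertices, and put $\sigma=\sigma_u+\sigma_v$. Give $u$ size $4m^2\sigma+\sigma_v$ and give $v$ size $4m^2\sigma+\sigma_u$, where $m$ counts all the hubs. We call this tree the \emph{balance} of the two collections.

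\begin{proposition}\label{bal}
In a balance whose sizes all exceed $20m^3$, only $u$ and $v$ can be optimal. Each is optimal if and only if the total weight of its collection is at most that of the other.
\end{proposition}

\subsection{Proofs of Propositions 3.1 to 3.6}

\begin{proof}[Proof of Proposition \ref{rec}]
With $C$ ranging over all components of $T\setminus w$, the rules give
\begin{equation}\label{LK}
L(T)=1+\min_{w}\sum_CK(C),\qquad nK(T)=\sum_w\sum_CL(C).
\end{equation}
An isolated vertex has $L=1$ and $K=0$. Substituting into the first equation gives the statement about scores.

In the second equation, substitute $L(C)=2m_C-1-x(C)$ for each component with $m_C\ge1$ hubs. Apart from the $x$ terms, guesses of leaves contribute $(n-m)(2m-1)$. Guesses of hubs contribute $n-m$ from isolated leaves and, as the skeleton has $m-1$ edges, $2m(m-1)-2(m-1)$ from the other components. The total is $2mn-4m+2$, which proves \eqref{yrec}. The remaining claims follow by induction on $n$.
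\end{proof}

\begin{proof}[Proof of Proposition \ref{small}]
Put $\lambda=s-4m\ge s/2$ and $\theta=1-1/\lambda$. We claim that, for $j\ge0$ and every piled tree $W$ with $k$ hubs,
\begin{enumerate}
\item[(i)] $L(W)\ge\theta^j\min(j,2k-1)$ if all sizes are at least $\lambda+2j$;
\item[(ii)] $K(W)\ge\theta^{j+1}\min(j+1,2k)$ if all sizes are at least $\lambda+2j+1$.
\end{enumerate}
For $j=0$, (i) is trivial. By \eqref{LK}, $|W|K(W)\ge\sum_h(s_h-1)(L(W^{-h})+1)$. Since $s_h-1\ge\theta s_h$, (i) implies (ii).

Now assume (ii), and let all sizes be at least $\lambda+2j+2$. In the formula for $L(W)$, guessing a leaf at $h$ gives at least $K(W^{-h})\ge\theta^{j+1}\min(j+1,2k)$. Guessing a hub gives at least $1+\theta^{j+1}\min(j+1,2k-2)$, since the components have $k-1$ hubs in total. This proves (i) for $j+1$.

Take $W=T$ and $j=2m-1$. As $\theta^{2m}\ge1-2m/\lambda$, we get $x(T),y(T)\le4m^2/\lambda\le8m^2/s$. If all sizes are at least $10m^2$, this bound gives $y(T^{-h})\le1$. Leaves then have negative scores, while hubs have non-negative scores.
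\end{proof}

\begin{proof}[Proof of Proposition \ref{delta}]
We prove \eqref{dbound} by induction on $m$, together with
\begin{align}
0\le x(T)-x(T^{+h})&\le\frac{2m(m-1)}{(s_h-m+1)^2}&&\text{if all sizes are at least }20m^3-1,\label{xd}\\
0\le y(T)-y(T^{+h})&\le\frac{2m(m+1)}{(s_h-m)^2}&&\text{if $T$ is thick}.\label{yd}
\end{align}

In \eqref{xd}, both values of $x$ are maxima over hubs, by Proposition \ref{small}. Adding the leaf changes at most one term in the score of a hub. That term belongs to a thick tree with fewer hubs, so \eqref{xd} follows from the earlier cases of \eqref{yd}.

For \eqref{dbound}, rewrite \eqref{yrec} as
\[
n\Delta(T)-(4m-2)=\sum_h(s_h-1)\big(x(T^{-h})-x(T)\big)-\sum_h\Big(x(T)-\sum_{C\in\C(T,h)}x(C)\Big).
\]
Applying \eqref{xd} to $T^{-h}$ gives $0\le x(T^{-h})-x(T)\le8m^2/s_h^2$, so the first sum lies in $[0,8m^3/s]$. By induction $x(C)\le y(C)$, so $0\le\sum_Cx(C)\le x(T)\le8m^2/s$. The second sum therefore lies in the same interval. This proves \eqref{dbound}.

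For \eqref{yd}, subtract the equations \eqref{yrec} for $T$ and $T^{+h}$ to get
\[
(n+1)\big(y(T)-y(T^{+h})\big)=\Delta(T)+\sum_{w\in T}\ \sum_{C\in\C(T,w),\ h\in C}\big(x(C)-x(C^{+h})\big).
\]
The double sum has at most $n$ terms, each between $0$ and $2m(m-1)/(s_h-m)^2$ by \eqref{xd}. Also $0\le\Delta(T)/(n+1)\le4m/(s_h-m)^2$. Adding these bounds proves \eqref{yd}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dom}]
By Proposition \ref{small} we need only consider hubs, and may assume $\sigma>0$. For a set $Z\supseteq H$ of hubs, let $Y(Z)$ be the sum of $y(C)$ over the components of $T\setminus Z$ that contain a hub. Each such $C$ is thick and has at most $\sigma$ vertices. Adding one of its hubs to $Z$ therefore decreases $Y(Z)$ by at least $y(C)-x(C)\ge1/\sigma$.

A \emph{plan} deletes a hub of $T$, and then keeps deleting a hub from a component that meets $H$, until no component does. If it deletes the set $Z$, define its value to be $Y(Z)$ plus the sum of $\Delta(C)$ over the components $C\ne T$ from which it deleted a hub. Repeated use of $y=x+\Delta$ shows that the score of $h$ is the largest value of a plan starting at $h$.

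There are fewer than $m$ terms $\Delta(C)$, each between $0$ and $4m/(4m^2\sigma)$. So the value lies in $[Y(Z),Y(Z)+1/\sigma)$. A plan starting outside $H$ thus has value less than $Y(H)$, whereas a plan using only $H$ has value at least $Y(H)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
In (a), the formula for $x(T)$ follows from Proposition \ref{dom}. By strictness, it also applies to the component containing $u$ after any guess $w\ne u$. Hence $\sum_{C\in\C(T,w)}x(C)-x(T)$ equals
\begin{itemize}
\item $0$, if $w$ is a leaf at $u$;
\item $\sum_i(x(B_i)-y(B_i))$, if $w=u$;
\item $\sum_{C\in\C(B_i,w)}\xi(C)-y(B_i)$, if $w\in B_i$.
\end{itemize}
Summing over $w$ and using \eqref{yrec} proves (a). In (b), $\{u\}$ is strictly dominant in $T_u$, so the score of $u$ in $T$ is $x(T_u)+y(T_v)$. The case of $v$ is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bal}]
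The set $\{u,v\}$ is strictly dominant. The trees $T_u$ and $T_v$ have equally many hubs, and both have $(4m^2+1)\sigma$ vertices. Apply Propositions \ref{dom} and \ref{two}.
\end{proof}

\section{Trees of diameter at most seven}

We reduce from counting perfect matchings, which is \#P-hard \cite{Val1}. Our trees keep $X$ busy with some very large stars, while $R$ has a chance to delete a set of small ones. After this, $X$ must compare two sums of unit fractions. A finite difference cancels every line of play except those in which the comparison is almost tied, and these encode the matchings.

For a list $Z$ of positive integers, write $\rs Z$ for the sum of their reciprocals. To \emph{split} an entry $z$ into $c$ parts is to replace it by $c$ copies of $cz$. This preserves $\rs Z$ and lengthens the list by $c-1$.

Let $\Pi_b\ge2^b$ be the product of the first $b\ge2$ primes, each of which is at most $b^2$. By partial fractions, an integer multiple $z$ of $1/\Pi_b$ is an integer plus a sum of terms $c_p/p$ over these primes, with $0\le c_p<p$. So we can compute non-empty lists $Z^+,Z^-$, with entries at most $b^2$, such that
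\begin{equation}\label{pf}
z=\rs{Z^+}-\rs{Z^-},\qquad |Z^+|+|Z^-|=O(|z|+b^3).
\end{equation}

\subsection{Results}

\begin{proposition}\label{unit}
Let $G$ be a graph with an even number $N\ge2$ of vertices. In polynomial time we can compute positive integers $p_1,\dots,p_k$ and $r_1,\dots,r_N$, written in unary, such that the perfect matchings of $G$ are in bijection with the sets $S\subseteq\{1,\dots,k\}$ satisfying
\[
\sum_{e\in S}\frac1{p_e}=\tau,\qquad\text{where }\tau=\frac N2-\sum_{i=1}^N\frac1{r_i}.
\]
Each such set has at least two elements.
\end{proposition}

Fix integers $D$ and $t$ with $2\le D\le k$ and $1\le t\le\sum_ep_e$. A \emph{solution} is a set $S$ as above with $|S|=D$ and $\sum_{e\in S}p_e=t$. There are polynomially many pairs $(D,t)$, so it is enough to count solutions.

\textbf{The lists.} Put $J=D+2$. Take $\varepsilon=1/\Pi_b$, with $b$ polynomially bounded, such that $J\varepsilon<1/(\prod p_e\prod r_i)$. Any sum of reciprocals of the $p_e$ that differs from $\tau$ then does so by more than $J\varepsilon$. By \eqref{pf} and one splitting, write $\varepsilon=\rs{E^+}-\rs{E^-}$ with lists of equal length. For $0\le j\le J$, form the following lists.
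\begin{itemize}
\item $U$ consists of $p_1,\dots,p_k$, then $N/2$ ones, one copy of $E^+$ and $J-1$ copies of $E^-$.
\item $V_j$ consists of $p_1,\dots,p_k,r_1,\dots,r_N$, then $j$ copies of $E^+$ and $J-j$ copies of $E^-$.
\end{itemize}
Split each entry of $U$ after the first $k$ into $t+1$ parts, so that these entries all exceed $t$. Then split one of them further, or split $r_1$ in every $V_j$, so that
\begin{equation}\label{lists}
|U|-|V_j|=D,\qquad \rs U-\rs{V_j}=\tau+(1-j)\varepsilon.
\end{equation}
The multiplicity of each number in $V_j$ is an affine function of $j$.

\textbf{The branches.} Choose a polynomially bounded integer $\nu$, larger than a suitable absolute constant. We require it to be at least $k^2+4$, at least $\log_2(1/\varepsilon)$, and at least the sum of all entries of $U$ and $V_j$ together, for each $j$. For $1\le i\le\nu$, put
\[
\mu=\nu^7,\qquad\Lambda=\mu^7,\qquad M=i\mu^4\Lambda.
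\]
The branch $B_{i,j}$ has root $u$, adjacent to a hub $v$. Attach to $u$ a \emph{$U$-star} of size $\Lambda p$ for each entry $p$ of $U$. Attach to $v$ a \emph{$V$-star} of size $\Lambda q$ for each entry $q$ of $V_j$. Choose the sizes of $u$ and $v$ so that $u$ and the $U$-stars have total size $M+\Lambda t$, while $v$ and the $V$-stars have total size $M$. Finally, attach to $u$ a further $D-2$ \emph{delay stars}, each of size $\mu^3M$. There are fewer than $2\nu$ hubs, all of size at least $\Lambda$.

For an ordering $(e_1,\dots,e_D)$ of a solution, put $t_l=t-p_{e_1}-\dots-p_{e_l}$. Let $a_l=((D-1-l)\mu^3+2)\mu^4\Lambda$, and define
\[
f(z)=\sum_{(e_1,\dots,e_D)}\ \prod_{l=1}^{D-1}\frac1{1+z\Lambda t_l/a_l},
\]
summing over all orderings of all solutions. The number of solutions is $f(0)/D!$.

\begin{proposition}\label{diff}
For $1\le i\le\nu$,
\[
\sum_{j=0}^J(-1)^j\binom Jj\phi(B_{i,j})=c_i\,f(1/i),\qquad\text{where } c_i=\frac{2\varepsilon}{\Lambda M}\prod_{l=1}^{D-1}\frac1{ia_l}.
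\]
\end{proposition}

\begin{proposition}\label{oracle}
Given an oracle that returns an optimal guess on trees of diameter at most seven, each $\phi(B_{i,j})$ can be computed to within $2^{-\nu^2}$ in polynomial time.
\end{proposition}

\subsection{Proofs of Propositions 4.1 to 4.3, and Theorem \ref{hard}}

\begin{proof}[Proof of Proposition \ref{unit}]
Let $r_1,\dots,r_N$ be the first $N$ primes above $N$. Number the edges $1,\dots,E$, and let $r_0$ be the least prime above $r_N+E$. For the edge numbered $d$, with ends $i$ and $j$, let $\pi=\pi_d$ be the least prime with
\[
\pi\equiv-1\pmod{r_ir_j},\qquad\pi\equiv-d\pmod{r_0}.
\]
Linnik's theorem \cite{Lin} says that the least prime in a residue class coprime to $q\ge2$ is at most $q^c$, for an absolute constant $c$. So the $\pi_d$ are polynomially bounded and can be found by direct search. The second congruence makes them distinct and larger than $r_N$.

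This edge contributes a \emph{block} to the list $p_1,\dots,p_k$. The block consists of $r_i\pi$, $r_j\pi$, and
\[
\pi-\frac{\pi+1}{r_i}-\frac{\pi+1}{r_j}
\]
copies of $\pi$. This number is positive, since $1/r_i+1/r_j\le8/15$ and $\pi\ge14$.

Suppose that $S$ selects $\gamma$ copies of $\pi$, and the entries $r\pi$ for $r\in I\subseteq\{r_i,r_j\}$. Their reciprocals sum to
\[
\frac1\pi\Big(\gamma+\sum_{r\in I}\frac{\pi+1}r\Big)-\sum_{r\in I}\frac1r.
\]
The bracket is an integer between $0$ and $\pi$. It is $0$ only for the empty selection, and $\pi$ only for the whole block. The prime $\pi$ divides no denominator in another block or in $\tau$. So a set with sum $\tau$ is a union of whole blocks.

The blocks of an edge set $F$ have sum $|F|-\sum_i\deg_F(i)/r_i$. If this is $\tau$, then $\deg_F(i)\equiv1\pmod{r_i}$ for every $i$, and $F$ is a perfect matching because $r_i>N$. Conversely, every perfect matching gives the sum $\tau$.
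\end{proof}

\begin{proof}[Proof of Proposition \ref{diff}]
Fix $i$. Expand every term of \eqref{phi} for $B=B_{i,j}$ using Proposition \ref{rec}, counting the vertex $w$ in \eqref{phi} as a guess of $R$. Stop at a term $x(C)$ unless $C$ contains both $u$ and a delay star. Call the components at which we stop \emph{final}.

\textbf{Play before a final component.} Consider a component reached after at most $D$ guesses of $R$. Each hub has lost at most $D\le\mu$ leaves, so all sizes exceed $20\mu^3$. If the component is not final, its delay stars form a dominant set, because the other hubs have total size at most $3M$ and $\mu^3M-\mu>12\mu^2M$.

So $X$ guesses the centre of a delay star. Two such choices leave trees that differ only in the size of one star, and by Proposition \ref{delta} it is optimal to choose a largest. There are $D-2$ delay stars, so every line of the expansion ends after at most $D$ guesses of $R$. Only lines from the last sum in \eqref{phi} can have exactly $D$.

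\textbf{Final components.} A final component containing neither $u$ nor $v$ is a star and has $x=0$. In any other, those of $u,v$ that are present form a strictly dominant set, because the remaining stars have total size at most $\mu\Lambda$.

Let $k_u$ be the number of stars left at $u$, let $x_u$ be twice the sum of the reciprocals of their sizes, and let $n_u$ be the total size of $u$ and these stars. Define $k_v,x_v,n_v$ similarly. By Proposition \ref{two}, a component containing just one of $u,v$ has $x=x_u$ or $x=x_v$. A component containing both has
\begin{equation}\label{final}
x=x_u+x_v+\max(\Delta_u,\Delta_v),\qquad
\Delta_u=\frac{4k_u+2-x_u}{n_u},\quad\Delta_v=\frac{4k_v+2-x_v}{n_v}.
\end{equation}
Here $0\le x_u,x_v\le4\mu/\Lambda$. Both $n_u$ and $n_v$ are within $2\mu\Lambda$ of $M$, and so are at most $2\mu^5\Lambda$. Therefore
\[
n_un_v(\Delta_u-\Delta_v)=(4k_u+2)n_v-(4k_v+2)n_u+\eta,\qquad|\eta|\le8\mu^6<\Lambda.
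\]
By \eqref{lists}, $k_u\ge k_v$, with equality only if $R$ made $D$ guesses and all were centres of $U$-stars. In that case let $S$ be the list of the corresponding entries of $U$, and let $t'$ be its sum. Then $n_v=M$ and $n_u=M+\Lambda(t-t')$. There are three cases.
\begin{enumerate}
\item If $k_u>k_v$, the main term is at least $2M-16\mu^2\Lambda>\Lambda$. So $\Delta_u>\Delta_v$.
\item If $k_u=k_v$ and $t'\ne t$, the main term is $(4k_u+2)\Lambda(t'-t)$. So $\Delta_u-\Delta_v$ has the sign of $t'-t$.
\item If $k_u=k_v$ and $t'=t$, then $S$ uses only $p_1,\dots,p_k$, and
\[
\Delta_v-\Delta_u=\frac2{\Lambda M}\big(\tau-\rs S+(1-j)\varepsilon\big).
\]
Unless $S$ is a solution, the sign does not depend on $j$. If $S$ is a solution, then $\Delta_u\ge\Delta_v$ for $j\ge1$, while $\Delta_v-\Delta_u=2\varepsilon/(\Lambda M)$ for $j=0$.
\end{enumerate}

\textbf{Cancellation.} Let $\psi(j)$ be the value of the expansion when, at solutions, we replace the maximum in \eqref{final} by $\Delta_u$. We claim that $\psi$ agrees on $\{0,\dots,J\}$ with a polynomial of degree at most $D+1$.

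Group the sequences of guesses of $R$ by their \emph{pattern}. For each guess, the pattern records whether it is a hub or a leaf, and whether it belongs to $u$, $v$, a $U$-star, a $V$-star or a delay star. For a star it also records the current size. The pattern determines the replies of $X$ up to isomorphism, and the numbers of vertices and hubs in every component reached, independently of $j$. By the three cases above, it also determines which of $\Delta_u,\Delta_v$ is used. The coefficient $|B|+1$ in \eqref{phi} does not depend on $j$ either. So the contribution of a sequence with a given pattern depends on $j$ only through $x_v$, and is affine in $j$.

Given the earlier entries of a pattern, the number of vertices fitting the next entry is affine in $j$. Indeed, the initial multiplicities of the $V$-stars and the initial size of $v$ are affine in $j$, and the pattern determines how they have changed. So the number of sequences with the pattern is a product of at most $D$ affine factors. This remains true at values of $j$ where the pattern is impossible, since the factor for its first impossible step is then zero. This proves the claim.

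As $J=D+2$, the alternating sum of the $\psi(j)$ vanishes. We have $\phi(B_{i,j})=\psi(j)$ for $j\ge1$, so the required sum is $\phi(B_{i,0})-\psi(0)$. This has one term for each ordering of each solution. For $1\le l\le D-1$, guess number $l+1$ is made in a tree with $D-1-l$ delay stars and $ia_l+\Lambda t_l$ vertices. The term is therefore
\[
\frac{2\varepsilon}{\Lambda M}\prod_{l=1}^{D-1}\frac1{ia_l+\Lambda t_l},
\]
and these terms sum to $c_if(1/i)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oracle}]
Write $B=B_{i,j}$ and $z^*=\Lambda\phi(B)/2$. Attach $B$ to one new hub, large enough to be strictly dominant. Proposition \ref{two}(a) and \eqref{dbound} give $|\phi(B)|\le8(2\nu)^3/\Lambda$, so $|z^*|\le32\nu^3$.

Let $z$ be a multiple of $1/\Pi_{\nu^2}$ in this range, and take $Z^+,Z^-$ from \eqref{pf}. Form one collection from $B$ and stars of sizes $\Lambda p$ for $p\in Z^+$. Form another from stars of sizes $\Lambda q$ for $q\in Z^-$. Split one entry so that the collections have equally many hubs.

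Their balance has $O(\nu^6)$ hubs, which is at most $\mu$, and its sizes are at least $\Lambda>20\mu^3$. It has polynomially many vertices. A longest path passes through at most two leaves, two centres of stars, $u$, $v$ and the two new hubs, so the diameter is at most seven.

The weight of the first collection minus that of the second is $2(z^*-z)/\Lambda$. By Proposition \ref{bal}, the oracle returns one of the two new hubs, and its answer certifies either $z^*\le z$ or $z^*\ge z$. Binary search locates $z^*$ to within $1/\Pi_{\nu^2}\le2^{-\nu^2}$, using $O(\nu^2\log\nu)$ queries. Multiplying by $2/\Lambda$ gives $\phi(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
In each term of $f$, the non-negative numbers $\Lambda t_l/a_l$ have sum at most $1/2$. Leibniz's rule therefore gives $|f^{(\nu)}(z)|/\nu!\le2^{-\nu}f(0)$ for $z\ge0$. Also $f(0)\le k^k\le2^{\nu-4}$. The remainder formula for Lagrange interpolation at $1,1/2,\dots,1/\nu$ now gives
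\[
\Big|f(0)-\sum_{i=1}^\nu\lambda_if(1/i)\Big|\le\frac1{16},\qquad\text{where }\lambda_i=\prod_{1\le l\le\nu,\ l\ne i}\frac i{i-l}.
\]
We have $|\lambda_i|\le\nu^\nu$, $2^J\le2^\nu$ and $1/c_i\le2^{O(\nu\log\nu)}$. By Propositions \ref{diff} and \ref{oracle}, an oracle for optimal guesses lets us compute the displayed sum with error at most $2^{O(\nu\log\nu)-\nu^2}<1/4$. Rounding gives the integer $f(0)$, and hence the number of solutions. Summing over $D$ and $t$ counts the perfect matchings of $G$.

Finally, by \eqref{LK}, an oracle for $Q$ finds an optimal guess, and an oracle for $P$ computes $Q$. Both use polynomially many queries on subtrees, which again have diameter at most seven.
\end{proof}

\section{Linear families and caterpillars}

A balance of two collections of stars compares two sums of unit fractions. We now use such a comparison to detect the zeros of a polynomial. We need Matiyasevich's nine unknowns theorem, proven in \cite{Jones}. It says that for every recursively enumerable $\mathcal A$ there is an integer polynomial $F$ such that $a\in\mathcal A$ if and only if $F(a,t_1,\dots,t_9)=0$ has a solution in non-negative integers.

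\begin{proof}[Proof of Theorem \ref{undec}]
For $N>0$ and $w=(w_1,\dots,w_d)$ with $d\ge1$ and non-negative entries, put
\[
I(N;w)=\sum_{S\subseteq\{1,\dots,d\}}\frac{(-1)^{|S|}}{N+\sum_{l\in S}w_l}
=\int_0^{w_1}\!\!\cdots\!\int_0^{w_d}\frac{d!\,dz_d\cdots dz_1}{(N+z_1+\dots+z_d)^{d+1}}.
\]
If $Y\ge w_1+\dots+w_d$, the integral shows that
\begin{equation}\label{sand}
I(N+Y;w)\le\frac{d!\,w_1\cdots w_d}{(N+Y)^{d+1}}\le I(N;w).
\end{equation}
It also shows that, for fixed $w$ and $Y$, both outer terms multiplied by $N^{d+1}$ tend to $d!\,w_1\cdots w_d$ as $N\to\infty$.

Take $F$ as above. Repeating monomials and padding with factors $1$, write
\[
2F^2-1=\sum_{w\in W^+}w_1\cdots w_d-\sum_{w\in W^-}w_1\cdots w_d,
\]
where $W^+$ and $W^-$ are lists of $d$-tuples with entries from $1,a,t_1,\dots,t_9$. Put $N=t_0+1$ and $Y=d(1+a+t_1+\dots+t_9)$, and define
\[
\Gamma=\sum_{w\in W^+}I(N;w)-\sum_{w\in W^-}I(N+Y;w).
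\]
If $F\ne0$, then \eqref{sand} gives $\Gamma\ge d!\,(2F^2-1)/(N+Y)^{d+1}>0$ for every $t_0$. If $F=0$, then $N^{d+1}\Gamma\to-d!$ as $t_0\to\infty$, so $\Gamma<0$ for large $t_0$.

Each $I$ has $2^{d-1}$ terms of each sign. Hence $\Gamma=\sum_{l=1}^k1/p_l-\sum_{l=1}^k1/q_l$ for a fixed $k$. The $p_l$ and $q_l$ are affine in the parameters, with non-negative integer coefficients and positive constant terms.

Put $m=2k+2$ and $\Lambda=21m^3$. Let $T(a,t_0,\dots,t_9)$ be the balance with stars of sizes $\Lambda p_l$ at $u$ and stars of sizes $\Lambda q_l$ at $v$. This is a linear family of trees of diameter five. The weight at $v$ minus the weight at $u$ is $2\Gamma/\Lambda$. By Proposition \ref{bal}, the only optimal guess is $u$ when $\Gamma>0$, and $v$ when $\Gamma<0$. This proves both numbered statements. Taking $\mathcal A$ to be undecidable proves the last.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cat}]
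Write $x(p,q)$ and $y(p,q)$ for the values on the tree with two hubs of sizes $p$ and $q$. If $p,q\ge40$, Proposition \ref{small} gives $x(p,q)=2/\min(p,q)$. As $a\le b-1$, equation \eqref{yrec} gives
\[
(a+b)\,y(a,b)=6+(a-1)\frac2{a-1}+(b-1)\frac2a,\qquad\text{so}\qquad y(a,b)=\frac2a+\frac{6-2/a}{a+b}.
\]
In the three-hub caterpillar, no leaf is optimal. The middle hub has score $2/a+2/c$. The end hubs have scores $y(a,b)$ and $y(c,b)$, and $y(c,b)\le y(a,b)$ by Proposition \ref{delta}. So the middle hub is optimal exactly when $2/c\ge(6-2/a)/(a+b)$, which is the stated inequality.

When $540\le a<c$ and $b=3c-2a$, this inequality becomes $c\ge a^2$. The relations recognisable in a base $\beta\ge2$ include linear equations and inequalities, and are closed under intersection and projection \cite{BHMV}. An automaton for the triples would therefore give one for the set $\{(a,c):a\ge540,\ c\ge a^2\}$.

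That automaton would accept $(\beta^k,\beta^{2k})$ for all large $k$. Between the two non-zero digits there are $k-1$ columns of zeros. For large $k$ a state repeats there, so some of these columns can be deleted. The automaton would then accept $(\beta^k,\beta^l)$ for some $l<2k$, a contradiction.
\end{proof}

\section{Possible directions for future research}

\subsection{Smaller classes of trees}

The trees in Theorems \ref{hard} and \ref{undec} have vertices of large degree, and they are neither spiders nor caterpillars. We do not know whether an optimal guess against $R$ can be found in polynomial time on these two classes, or on trees of bounded degree. Caterpillars seem the most interesting case. For two perfect players, the recurrence of section 2 solves them in polynomial time, since it involves only intervals of the spine.

\subsection{Other questions}

The recurrences \eqref{LK} can be evaluated in polynomial space, and we have not determined whether the problems in Theorem \ref{hard} are PSPACE-hard. Also, the competing guesses in our constructions have very close winning probabilities. Our results therefore leave open whether an efficient strategy can come within any fixed positive error of $P(T)$ on every tree.

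\end{document}
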